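# How many random restarts does Lloyd-SBM need? Sharp exponents for block models with unequal degrees

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Lloyd-type algorithms of Cloez, Cotil, Menassol and Verzelen cluster a graph by repeatedly sending each node to the class whose connectivity profile is nearest to its own. We determine how many uniformly random starts they need in a dense stochastic block model with fixed parameters, $N$ nodes and $K\ge3$ classes. We assume that the mean matrix is symmetric, that no class has exactly the average degree, that ties go to the smallest label, and that emptied classes are not refilled. The $\ell^1$ distance then needs $e^{\Theta(N)}$ starts. Up to logarithmic factors, the likelihood rule and the $\ell^r$ distances with $1<r<\infty$ need at least $N^{K-2}$ starts, and every norm needs at least $N^{(K-2)/2}$. For parameters in general position, both exponents are exact, the second being attained by $\ell^\infty$, while centring the profiles in the first iteration makes a bounded expected number of starts sufficient.

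## 1 Introduction

The stochastic block model (SBM) is the standard setting for the analysis of node clustering [1]. It is often fitted by a cheap local iteration, run many times from random labels. The cost of such a method depends on the number of starts needed as much as on the cost of one run.

Cloez, Cotil, Menassol and Verzelen [4] introduced two fast iterations of this kind. Lloyd-MLE-SBM uses the Bernoulli likelihood, and Lloyd-SBM replaces it by a distance between connectivity profiles. Their consistency theorem concerns a global minimizer of the associated loss, and they point out that the algorithm may miss it. In their simulations the choice of distance matters little. On real data they use the $\ell^1$ distance, with one spectral start and up to 2.5 million random ones. We ask how far their guarantee can be extended to the randomly restarted algorithm, and how much a better distance could help.

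Iterations of this type are well understood when the start is already accurate [7, 12, 13]. Less is known about random starts. For two balanced classes, a Louvain-type search can succeed [5], while batch mean-field inference with unknown parameters is drawn to uninformative points [14]. Obstacles in the optimization landscape have been established for the posterior [6] and for modularity [2]. For some mixtures of $K$ Gaussians, randomly started EM succeeds with probability at most $e^{-\Omega(K)}$ [9], a bound that does not involve the sample size. Two familiar observations underlie our analysis: a random partition puts all $k$-means centres near the overall mean [8], and block models fitted without degree correction tend to split the nodes by degree [10].

We show that the number of starts must grow with $N$, at a rate set by the shape of the unit ball in the direction $(1,\dots,1)$. For almost all symmetric models with $K\ge3$, and under the conventions of Section 2.1, the rates are as follows.

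| Rule | Expected number of random starts on a typical graph |
|---|---|
| $\ell^1$ | $e^{\Theta(N)}$ |
| $\ell^r$ with $1<r<\infty$, or likelihood | $N^{K-2+o(1)}$ |
| $\ell^\infty$ (optimal among all norms) | $N^{(K-2)/2+o(1)}$ |
| centred first step | $O(1)$ |

To our knowledge, these are the first matching bounds on the number of restarts of a block model heuristic that grow with the size of the graph. The models themselves are easy: when the classes have distinct expected degrees, sorting the degrees recovers them [3].

**Outline.** Section 2 states the results, and Section 3 applies them to a benchmark of [4]. Section 4 discusses their scope. The proofs are in Appendices A to D.

## 2 Lloyd-type algorithms from a random start

### 2.1 The model and the algorithms

Fix $K\ge3$, write $[K]=\{1,\dots,K\}$, and let $N\to\infty$. The true labels $z^\star\in[K]^N$ are deterministic, and the proportion of class $a$ tends to $\alpha_a>0$. The weight $X_{ij}\in[0,1]$ has a fixed law that depends only on $(a,b)=(z_i^\star,z_j^\star)$, with mean $P_{ab}$ and variance $\sigma_{ab}^2>0$.

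The graph is either *directed*, with all $X_{ij}$ independent as in [4], or *undirected*, with $X$ symmetric and $(X_{ij})_{i\le j}$ independent. For a $K\times K$ matrix $M$, let $M^{(p)}\in\mathbb R^{2K}$ be its $p$-th row followed by its $p$-th column. As in [4], the vectors $P^{(a)}$ are assumed distinct.

Given $z\in[K]^N$, let $I_p=\{i:z_i=p\}$ and $N_p=|I_p|$, and set
$$
\hat\mu_{iq}=\frac1{N_q}\sum_{j\in I_q}X_{ij},\qquad
\hat\nu_{qi}=\frac1{N_q}\sum_{j\in I_q}X_{ji},\qquad
\hat P_{pq}=\frac1{N_p}\sum_{i\in I_p}\hat\mu_{iq},
$$
where empty averages are $0$. The *profile* of node $i$ is $\hat\pi_i=((\hat\mu_{iq})_q,(\hat\nu_{qi})_q)\in\mathbb R^{2K}$. The *centre* of label $p$ is $\hat\Pi_p=\hat P^{(p)}$. When $k\in[2K]$ and $q\in[K]$ occur in the same formula, it is understood that $k\in\{q,K+q\}$.

One iteration gives every node $i$, simultaneously, the label $p$ that minimizes $F_i(\hat\Pi_p)$. We consider three kinds of rule.

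- A *norm rule* has $F_i(y)=\|\hat\pi_i-y\|$ for a fixed norm on $\mathbb R^{2K}$.
- A *Huber rule* has $F_i(y)=\sum_kH(\hat\pi_{ik}-y_k)$, where $H$ is the Huber function with a fixed threshold.
- The *likelihood rule*, which is Algorithm 1 of [4], has
$$F_i(y)=-\sum_k\frac{N_q}{N}\big(\hat\pi_{ik}\log y_k+(1-\hat\pi_{ik})\log(1-y_k)\big).$$

We call a rule *smooth* if it is a Huber rule, the likelihood rule, or a norm that has a Lipschitz gradient near the all-ones vector $\mathbf 1$. This includes $\ell^r$ for $1<r<\infty$.

We use two conventions: **ties go to the smallest label, and only labels with a nonempty class compete.** The paper [4] does not specify the first, and it gives an empty class the centre $0$. Remark 2.5 compares the two treatments of empty classes.

The start $z^{(0)}$ is uniform on $[K]^N$ and independent of $X$. Define
$$
\rho_N=\mathbb P\big(z^{(n)}=z^\star\text{ up to a permutation, for some }n\ge1\ \big|\ X\big).
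$$
Thus $1/\rho_N$ is the expected number of starts needed on the observed graph. "With high probability" (w.h.p.) means with probability tending to $1$. The constants $c,C>0$ may depend on the model and the rule, but not on $N$.

### 2.2 Lower bounds on the number of restarts

Let $\theta=\sum_{a,b}\alpha_a\alpha_bP_{ab}$, and define the excess degrees
$$
\tau_a^{\rm out}=\sum_bP_{ab}\alpha_b-\theta,\qquad \tau_a^{\rm in}=\sum_b\alpha_bP_{ba}-\theta .
$$
When $P$ is symmetric they coincide, and we write $\tau_a$. The first result does not need symmetry.

**Theorem 2.1 (The $\ell^1$ rule).** *Suppose that all $\tau_a^{\rm out}$ and $\tau_a^{\rm in}$ are nonzero, and use the $\ell^1$ norm. For large $N$, with probability at least $1-e^{-cN}$, the label $z_i^{(1)}$ depends on $i$ only through the signs of $\tau_a^{\rm out}$ and $\tau_a^{\rm in}$, where $a=z_i^\star$.*

*If two classes have the same pair of signs, which is automatic when $P$ is symmetric or $K\ge5$, then w.h.p.*
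$$K^{-N}\le\rho_N\le e^{-cN/2}.$$

For the other rules we use the following assumption.

**Assumption 1.** *The matrix $P$ is symmetric, and $\tau_a\neq0$ for all $a$.*

Let $s_a$ be the sign of $\tau_a$. Since $\sum_a\alpha_a\tau_a=0$, both *groups* $G_\pm=\{a:s_a=\pm1\}$ are nonempty. Let $z^{\deg}$ be the partition of the nodes into two parts according to the group of their true class.

**Theorem 2.2 (Every norm and every smooth rule).** *Suppose that Assumption 1 holds. Let $\gamma=1/2$ for an arbitrary norm rule, and $\gamma=1$ for a smooth rule. For large $N$ and $3\le m\le K$,*
$$
\mathbb P\big(z^{(1)}\text{ uses at least }m\text{ labels}\big)\le(\log N)^C\,N^{-\gamma(m-2)} .
$$
*Moreover, $z^{(1)}$ induces the partition $z^{\deg}$ with probability at least $1-(\log N)^CN^{-\gamma}$. In particular, w.h.p.*
$$\rho_N\le(\log N)^{C+1}N^{-\gamma(K-2)}.$$

A run that has lost a label misclassifies at least $(\min_a\alpha_a-o(1))N$ nodes. Hence, with too few starts, no rule for selecting the best run can give a vanishing proportion of errors.

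The mechanism is as follows. Under a random labelling, each profile is nearly a constant vector, whose level is the normalized degree of the node. The centres differ by multiples of $\mathbf 1$ of order $N^{-1/2}$, and only by $N^{-1}$ in the other directions. Nodes of high degree therefore choose the highest centre, and the others choose the lowest.

Each further label survives only if its centre is nearly tied with one of these two. If the unit ball has a corner in the direction $\mathbf 1$, the tie must hold to precision about $N^{-1}$. If the ball is curved there, the precision is about $N^{-3/2}$. If it is flat, all nodes of a group rank the centres identically, however close the tie.

### 2.3 Sharpness of the exponents

For symmetric $P$, set $B_{ab}=P_{ab}-\theta-\tau_a-\tau_b$. The rows $B_1,\dots,B_K$ and the vector $\tau$ lie in the hyperplane $\alpha^\perp$.

**Assumption 2.** *Any $K-1$ of the vectors $B_1,\dots,B_K,\tau$ are linearly independent.*

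Assumptions 1 and 2 ask that certain polynomials in $(P,\alpha)$ do not vanish. Section 3 gives examples for every $K\ge3$, so both assumptions hold for Lebesgue-almost every symmetric model.

**Theorem 2.3 (Matching bounds).** *Suppose that Assumptions 1 and 2 hold. Then w.h.p.*
$$
\rho_N\ge
\begin{cases}
c\,N^{-(K-2)}&\text{for }\ell^r\text{ with }1<r<\infty\text{, and for the likelihood rule},\\
c\,N^{-(K-2)/2}&\text{for }\ell^\infty .
\end{cases}
$$
*This remains true if only the starts that reach $z^\star$ in two iterations are counted.*

So $(K-2)/2$ is exactly the best exponent that a choice of norm can achieve. The theorem holds for a typical graph, and not only on average over graphs. This matters because all restarts use the same graph.

### 2.4 Limits of the lower bounds

Theorem 2.2 extends neither to seminorms nor to general nonsymmetric matrices. Let $J$ be the map that subtracts from a vector the mean of its coordinates, and let $|\cdot|$ be the Euclidean norm.

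**Proposition 2.4 (Boundedly many starts).** *In each of the following cases, $\rho_N\ge c$ w.h.p.*

*(a) The matrix $P$ is symmetric and Assumption 2 holds. The first iteration uses $F_i(y)=|J(\hat\pi_i-y)|$, and later iterations use any norm rule or the likelihood rule.*

*(b) The rule is $\ell^2$, and the vectors $(\tau_a^{\rm out},\tau_a^{\rm in})\in\mathbb R^2$ are nonzero and lie on distinct rays from the origin.*

By (b) and Theorem 2.1, in almost every directed model with $K\ge5$, the $\ell^2$ rule needs $O(1)$ starts and the $\ell^1$ rule needs $e^{\Theta(N)}$.

**Remark 2.5 (Empty classes).** Our convention on empty classes is used only to deduce the upper bounds on $\rho_N$ from the statements about $z^{(1)}$. It gives the same iterates as the zero centre of [4] in two cases.

- For the likelihood rule, the conventions agree if no node is isolated, which holds w.h.p. The centre $0$ then has infinite cost, whereas the current centre of a node has finite cost. So the exponent $K-2$ holds for Algorithm 1 of [4] as written.
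- For $\ell^r$ and Huber rules, they agree if the weights lie in $(1/2,1]$. Indeed, $|\hat\pi_{ik}-\hat\Pi_{pk}|<1/2<\hat\pi_{ik}$ whenever the classes $p$ and $q$ are nonempty.

In other cases the centre $0$ may attract nodes, and this must be checked for the model at hand. We do so below for a Bernoulli example.

## 3 Application to the planted partition model

Let $P=p_0\mathbf 1\mathbf 1^\top+\delta I$ with $\delta\ne0$. Then $\tau_a=\delta(\alpha_a-|\alpha|^2)$, so Assumption 1 says that no $\alpha_a$ equals $|\alpha|^2$.

Vectors of $\alpha^\perp$ are linearly independent if and only if they are so modulo $\mathbf 1$. Modulo $\mathbf 1$, we have $B_a\equiv\delta(e_a-\alpha)$ and $\tau\equiv\delta\alpha$, where $(e_a)$ is the standard basis. Any $K-1$ of the vectors $e_a-\alpha$ are independent modulo $\mathbf 1$. The family that omits $B_a$ and $B_b$ and includes $\tau$ is independent exactly when $\alpha_a\ne\alpha_b$. Assumption 2 therefore says that the class proportions are distinct.

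One Bernoulli benchmark of [4] has $K=3$, diagonal entries $0.9$, off-diagonal entries $0.4$, and $\alpha=(3,10,17)/30$. Both assumptions hold, with $\tau\approx(-0.171,-0.054,0.062)$. The partition $z^{\deg}$ merges classes 1 and 2.

At $z^{\deg}$, each limiting profile differs from its own centre in at most two coordinates, by at most $35/169<0.21$. It differs from the other centre by $0.5$ in two coordinates, and from $0$ by at least $0.4$ in four. So w.h.p. $z^{\deg}$ is a fixed point of each $\ell^r$ rule, even with zero centres. The same holds for the constant labelling, since $|\tau_a|<0.4\le\theta+\tau_a$.

Under either treatment of empty classes, this benchmark thus needs $e^{\Theta(N)}$ starts with $\ell^1$, $N^{1+o(1)}$ with $\ell^2$, and $N^{1/2+o(1)}$ with $\ell^\infty$. These statements are asymptotic. They do not contradict the similar performance of the distances observed in [4] on graphs with at most 50 nodes.

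## 4 Discussion

Since all norms on $\mathbb R^{2K}$ are equivalent, the choice of norm is immaterial in the consistency argument of [4]. For the randomly started algorithm, it makes the difference between polynomially and exponentially many runs. Under Assumption 1 and our conventions, no norm keeps that number bounded. This supports the use of an accurate initializer, for which Lemma A.1 gives exact recovery in one step, or of the centred first step of Proposition 2.4.

We have not determined the logarithmic factors. The lower bounds do not cover classes of exactly average degree, and so exclude the balanced planted partition. They also do not cover sparse graphs, sequential or soft updates, or procedures that reseed empty classes.

## Appendix A. Preliminaries

In the identities below, $\alpha$ is the vector of empirical class proportions, and $\theta,\tau,B$ are computed from it. These quantities converge to those of Section 2. The auxiliary vectors $v,w,x,h$ that we fix in Appendices C and D are defined from the limits. We call a probability *negligible* if it is $O(N^{-A})$ for every $A$.

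Write $z=z^{(0)}$, and let $n_{pa}$ be the number of nodes with $z_i=p$ and $z_i^\star=a$. When no class is empty, set
$$
c_p=(n_{pa}/N_p)_{a\in[K]},\qquad u_p=\sqrt N(c_p-\alpha)\in\mathbf 1^\perp,
$$
$$
\xi_i=\sqrt N\big(\hat\pi_i-\mathbb E[\hat\pi_i\mid z]\big),\qquad \zeta=N\big(\hat P-\mathbb E[\hat P\mid z]\big).
$$
Let $\mathcal E$ be the event that, for all indices,
$$
|n_{pa}-N\alpha_a/K|\le\sqrt N\log N,\qquad|\xi_{ik}|\le\log N,\qquad|\zeta_{pq}|\le\log N .
$$
By Hoeffding's inequality, $\mathbb P(\mathcal E^c)$ is negligible. By Markov's inequality, w.h.p. $\mathbb P(\mathcal E^c\mid X)\le N^{-K}$.

Suppose that $P$ is symmetric, and let $t_p=\langle\tau,c_p\rangle=N^{-1/2}\langle\tau,u_p\rangle$. For $a=z_i^\star$, we have $\mathbb E[\hat\pi_{ik}\mid z]=(Pc_q)_a$ and $\mathbb E[\hat P_{pq}\mid z]=c_p^\top Pc_q$. Since $B\alpha=0$, this gives the exact identities
$$
\hat P_{pq}=\theta+t_p+t_q+N^{-1}M_{pq},\qquad M_{pq}:=u_p^\top Bu_q+\zeta_{pq},\tag{1}
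$$
$$
\hat\pi_{ik}-\hat\Pi_{pk}=\tau_a-t_p+N^{-1/2}\big(\langle B_a,u_q\rangle+\xi_{ik}\big)-N^{-1}M^{(p)}_k.\tag{2}
$$
Put $\varepsilon=N^{-1/2}\log N$. On $\mathcal E$ we have $t_p=O(\varepsilon)$ and, uniformly in $i$,
$$
\hat\Pi_p=\theta\mathbf 1+O(\varepsilon),\qquad
\hat\pi_i-\hat\Pi_p=\tau_a\mathbf 1+O(\varepsilon),\qquad
\hat\Pi_{p'}-\hat\Pi_p=(t_{p'}-t_p)\mathbf 1+O(\varepsilon^2).\tag{3}
$$

The next lemma is standard and does not require symmetry.

**Lemma A.1.** *Consider a norm rule or the likelihood rule. There is $\eta_0>0$ such that, w.h.p., every labelling that differs from a relabelling of $z^\star$ on at most $\eta_0N$ nodes is mapped to that relabelling in one iteration.*

*Proof.* There are finitely many relabellings, and the argument is the same for each. By Hoeffding's inequality, w.h.p. $\max_i|\hat\pi_i(z^\star)-P^{(z_i^\star)}|=o(1)$. The weights lie in $[0,1]$ and the classes have linear size. So changing any $\eta_0N$ labels moves every profile, centre and class proportion by $O(\eta_0)$.

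At the limiting values, a node of class $a$ strictly prefers $P^{(a)}$ to every other centre. For a norm this holds because the $P^{(a)}$ are distinct. For the likelihood rule it follows from Gibbs' inequality, since $0<P_{ab}<1$. By continuity, the preference persists when $\eta_0$ is small. ∎

## Appendix B. Proof of Theorems 2.1 and 2.2

**Proof of Theorem 2.1.** Fix $\eta>0$ smaller than a third of every $|\tau_a^{\rm out}|$ and $|\tau_a^{\rm in}|$. Apply Hoeffding's inequality to the $n_{pa}$, and then to the weights given $z$. With probability at least $1-e^{-cN}$, no class is empty and, for all $i,p,q$ and $a=z_i^\star$,
$$
|\hat\mu_{iq}-\theta-\tau_a^{\rm out}|\le\eta,\qquad|\hat\nu_{qi}-\theta-\tau_a^{\rm in}|\le\eta,\qquad|\hat P_{pq}-\theta|\le\eta .
$$
For every $p$, the sign vector of $\hat\pi_i-\hat\Pi_p$ is then $S_a=(\operatorname{sgn}(\tau_a^{\rm out})\mathbf 1,\operatorname{sgn}(\tau_a^{\rm in})\mathbf 1)$. Therefore
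$$
\|\hat\pi_i-\hat\Pi_p\|_1=\langle S_a,\hat\pi_i\rangle-\langle S_a,\hat\Pi_p\rangle .
$$
The set of minimizing labels depends only on $S_a$, and so does its smallest element.

If two classes have the same signs, fewer than $K$ labels remain. Thus $\mathbb E\rho_N\le e^{-cN}$, and Markov's inequality gives the upper bound. The lower bound follows from Lemma A.1 applied to the start $z^\star$. ∎

We now work under Assumption 1. Every smooth rule has the following property. On $\mathcal E$, for $a=z_i^\star$ and $y$ in the convex hull of the centres,
$$
-\nabla F_i(y)=\lambda_a\big(g+O(\varepsilon)\big).\tag{4}
$$
Here $g$ is a fixed vector with $\langle g,\mathbf 1\rangle>0$, and $\lambda_a$ has sign $s_a$. This follows from (3) in each case.

- For a norm, $g$ is its gradient at $\mathbf 1$ and $\lambda_a=s_a$, by homogeneity. Euler's identity gives $\langle g,\mathbf 1\rangle=\|\mathbf 1\|$.
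- For a Huber rule, $g=\mathbf 1$ and $\lambda_a=H'(\tau_a)$.
- For the likelihood rule, $g=\mathbf 1$ and $\lambda_a=\tau_a/(K\theta(1-\theta))$, because
$$
-\partial_kF_i(y)=\frac{N_q}{N}\,\frac{\hat\pi_{ik}-y_k}{y_k(1-y_k)}.\tag{5}
$$

**Lemma B.1.** *Consider a norm rule or a smooth rule, and let $N$ be large. On $\mathcal E$, if a node of class $a$ chooses label $p$, then $s_a(t_{p'}-t_p)\le C\varepsilon^2$ for all $p'$. For a smooth rule, we also have $s_a\langle g,\hat\Pi_{p'}-\hat\Pi_p\rangle\le C\varepsilon^3$ for all $p'$.*

*Proof.* Let $i$ be the node. For a norm rule, put $\Delta=(t_{p'}-t_p)/\tau_a=O(\varepsilon)$. By (3),
$$
\hat\pi_i-\hat\Pi_{p'}=(1-\Delta)(\hat\pi_i-\hat\Pi_p)+O(\varepsilon^2).
$$
The norm of the left side is at least $\|\hat\pi_i-\hat\Pi_p\|$, which is bounded away from zero. Hence $\Delta\le C\varepsilon^2$.

For a smooth rule, put $D=\hat\Pi_{p'}-\hat\Pi_p$. Integrating (4) along the segment between the two centres gives $s_a\langle g,D\rangle\le C\varepsilon|D|$. By (3),
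$$
\langle g,D\rangle=\langle g,\mathbf 1\rangle(t_{p'}-t_p)+O(\varepsilon^2),\qquad\text{and so}\qquad|D|\le C|\langle g,D\rangle|+C\varepsilon^2 .
$$
If $s_a\langle g,D\rangle>0$, we obtain $|\langle g,D\rangle|\le C\varepsilon|\langle g,D\rangle|+C\varepsilon^3$. This proves the second claim. The first then follows from the displayed identity. ∎

**Proof of Theorem 2.2.** Call two labels $p\ne p'$ *tied* if $|t_p-t_{p'}|\le C\varepsilon^2$ and, in the smooth case, also $|\langle g,\hat\Pi_p-\hat\Pi_{p'}\rangle|\le C\varepsilon^3$.

Work on $\mathcal E$. By Lemma B.1, two labels chosen by nodes of the same group are tied. A label chosen by nodes of both groups is tied with every other label. If there is no tie, $z^{(1)}$ therefore induces $z^{\deg}$. If $z^{(1)}$ uses at least $m$ labels, there is a forest on $[K]$ with $m-2$ edges, all of them tied.

It thus suffices to fix a forest $\mathcal F$ with $f$ edges and to prove
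$$
\mathbb P(\mathcal E,\ \text{all edges of }\mathcal F\text{ are tied})\le(\log N)^CN^{-\gamma f}.\tag{6}
$$

*The condition on the start.* On $\mathcal E$,
$$\sum_an_{pa}\tau_a=N_pt_p=\frac NKt_p+O(\log^2N).$$
Condition on the initial labels of all nodes outside true class 1. Since $\tau_1\ne0$, a tie between $p$ and $p'$ confines $n_{p1}-n_{p'1}$ to a given interval of length $O(\log^2N)$.

Extend $\mathcal F$ to a spanning tree. The vector $(n_{p1})_p$ has a known sum, so it is determined by its differences along the tree. On $\mathcal E$, each of the $K-1-f$ added edges allows $O(\sqrt N\log N)$ differences. The vector is multinomial, and each of its values has probability $O(N^{-(K-1)/2})$. Hence the conditions that involve only $z$ have probability at most $(\log N)^CN^{-f/2}$. This proves (6) for $\gamma=1/2$.

*The condition on the graph.* Let the rule be smooth, and fix a start $z$ satisfying those conditions. The free entries of $\hat P$ are independent; these are all its entries in the directed case, and those with $p\le q$ in the undirected case. Each is a normalized sum of order $N^2$ independent bounded variables with variances bounded below. By the Berry–Esseen theorem, it falls in any given interval of length $\ell$ with probability $O(N\ell+1/N)$.

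Consider the fixed linear map
$$\hat P\mapsto\big(\langle g,\hat P^{(p)}-\hat P^{(p')}\rangle\big)_{\{p,p'\}\in\mathcal F},$$
where each edge is given an orientation. It sends the symmetric matrix $(h_p+h_q)_{p,q}$ to $\langle g,\mathbf 1\rangle(h_p-h_{p'})_{\{p,p'\}\in\mathcal F}$. Since $\mathcal F$ is a forest, the map is onto $\mathbb R^f$.

Choose $f$ free entries on which the map is invertible, and condition on the others. The ties confine each chosen entry to a given interval of length $O(\varepsilon^3)$. This has probability at most $(CN^{-1/2}\log^3N)^f$, which proves (6) for $\gamma=1$.

Finally, the number of labels in use never increases, so a successful run has $K$ labels at step 1. Markov's inequality gives the bound on $\rho_N$. ∎

## Appendix C. Proof of Theorem 2.3

We construct a set of starts in which the labels of $G_+$ are tied at the top and those of $G_-$ at the bottom. The small differences that remain will send each true class to its own label. The first two lemmas describe the target, and the next two estimate how often it is hit.

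**Lemma C.1.** *There are $v_1,\dots,v_K\in\mathbf 1^\perp$ with sum zero such that:*

*(i) $\langle\tau,v_p\rangle$ takes one value on $G_+$ and one strictly smaller value on $G_-$;*

*(ii) for each class $a$ in a group of size at least two, $q\mapsto s_a\langle B_a,v_q\rangle$ has a unique maximizer $q(a)\in[K]$, and these maximizers are distinct within the group.*

*Proof.* Both properties are unchanged by a common translation of the $v_p$, so we may ignore the condition on the sum.

Let $K\ge4$, and let $\bar B_a$ be the orthogonal projection of $B_a$ on $\{\mathbf 1,\tau\}^\perp$. For $a\ne b$, the vectors $B_a,B_b,\tau$ are independent by Assumption 2. They lie in $\alpha^\perp$ and $\mathbf 1$ does not, so $\bar B_a$ and $\bar B_b$ are independent. The unit vectors $s_q\bar B_q/|\bar B_q|$ are therefore distinct. For small $\delta>0$, the choice
$$v_q=s_q\bar B_q/|\bar B_q|+\delta s_qJ\tau$$
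satisfies (i), and satisfies (ii) with $q(a)=a$.

Let $K=3$, and suppose that the group of size two is $\{1,2\}$, with sign $s$. The vectors $JB_1,JB_2,J\tau$ are pairwise independent, because $J$ is injective on $\alpha^\perp$. Choose orthonormal coordinates on the plane $\mathbf 1^\perp$ in which $sJ\tau$ is a positive multiple of $(0,1)$ and $sJB_a=(b_a,b_a')$ with $b_1>0$. Then $b_2\ne0$ and $b_1'/b_1\ne b_2'/b_2$.

Take $v_1=(1,0)$ and $v_2=(-1,0)$. If $b_2<0$, take $v_3=(0,-\delta)$ with $\delta>0$ small; the maximizers are then 1 and 2. If $b_2>0$, take $v_3=(1+\delta,-1)$ with $\delta$ strictly between $b_1'/b_1$ and $b_2'/b_2$; the maximizers are then 1 and 3 in some order. Property (i) holds in both cases. ∎

The next lemma is a one-dimensional case of the classical existence of market-clearing prices in the assignment problem.

**Lemma C.2.** *Suppose that $x,f\in\mathbb R^K$ each have distinct coordinates within each group. There are $h\in\mathbf 1^\perp$ and a group-preserving permutation $\chi$ such that, for each $a$, the unique maximizer of $p\mapsto s_a(h_p+x_pf_a)$ over the group of $a$ is $\chi(a)$.*

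*Proof.* On $G_+$, sort the $x_p$ and the $f_a$ in increasing order. Choose the intercepts successively, so that the lines $t\mapsto h_p+x_pt$ with the $j$-th and $(j+1)$-th slopes cross strictly between the $j$-th and $(j+1)$-th values of $f$. The $j$-th line is then the highest at the $j$-th value. On $G_-$, do the same with $-f$ and negate the intercepts. Finally, subtract the mean of $h$. ∎

Given $v_1,\dots,v_K\in\mathbf 1^\perp$ with sum zero and a constant $L>0$, define
$$
\mathcal S=\{z:\ |N_p-N/K|\le\sqrt N\text{ and }|u_p-Lv_p|\le1\text{ for all }p\},
$$
$$
\mathcal S'=\{z\in\mathcal S:\ |t_p-t_{p'}|\le C_0/N\text{ for all }p,p'\text{ in the same group}\}.
$$

**Lemma C.3.** *We have $\mathbb P(z\in\mathcal S)\ge c$. If Lemma C.1(i) holds and $C_0$ is large enough, then $\mathbb P(z\in\mathcal S')\ge cN^{-(K-2)/2}$.*

*Proof.* For the first claim, let $V$ be the space of arrays $v'\in(\mathbf 1^\perp)^K$ with sum zero. It has dimension $(K-1)^2$. For the second claim, also require that $\langle\tau,v'_p\rangle$ be constant on each group, with the empirical $\tau$. These $K-2$ constraints are independent, and remain so in the limit, because $J\tau\ne0$. In both cases, the distance from $Lv$ to $V$ tends to $0$.

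Let $v'$ range over a grid in $V$ of mesh $C_1/\sqrt N$, within distance $1/2$ of $Lv$. Let $\beta$ range over a grid of probability vectors of mesh $C_1/N$, within distance $1/(2\sqrt N)$ of $\mathbf 1/K$. There are at least $cN^{(\dim V+K-1)/2}$ such pairs. To each we associate the real table
$$
\tilde n_{pa}=N\beta_p\Big(\alpha_a+N^{-1/2}\Big(v'_{pa}-\sum_q\beta_qv'_{qa}\Big)\Big).
$$
Its margins are $N\beta_p$ and $N\alpha_a$. Its vectors $u_p$ are the $v'_p$, translated by a common vector of size $O(N^{-1/2})$. In the second case, its $t_p$ are therefore exactly constant on each group.

Round each entry up or down while preserving the integer sums $N\alpha_a$. This changes $\beta_p$ and $t_p$ by $O(1/N)$, and $u_p$ by $O(N^{-1/2})$, with constants depending only on $K$. The rounded table thus satisfies the conditions defining $\mathcal S$, or $\mathcal S'$. Before rounding we have $v'_p=u_p-K^{-1}\sum_qu_q$, so distinct pairs give distinct rounded tables if $C_1$ is large.

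The entries of these tables are within $O(\sqrt N)$ of their means. By Stirling's formula, applied to $K$ independent multinomial vectors, each table has probability at least $cN^{-K(K-1)/2}$. The total probability is at least $cN^{(\dim V-(K-1)^2)/2}$. ∎

Let $\mathcal M_0$ be the space of $K\times K$ matrices whose entries sum to zero; in the undirected case we also require symmetry. Write $M^\circ$ for the matrix obtained from $M$ by subtracting the mean of its entries. We remove this mean because, for $\zeta$, it is essentially fixed by the graph.

**Lemma C.4.** *Let $\mathcal T$ be one of the sets $\mathcal S,\mathcal S'$ of Lemma C.3. For $z\in\mathcal T$, let $b(z)\in\mathcal M_0$ be deterministic and uniformly bounded. Let $A=A_N\subset\mathcal M_0$ be a uniformly bounded convex set that contains a ball of radius $c/\sqrt N$. Then, for some $c'>0$, w.h.p.*
$$
\mathbb P\big(z\in\mathcal T,\ \zeta^\circ(z)+b(z)\in A\ \big|\ X\big)\ge c'\operatorname{vol}(A)\,\mathbb P(z\in\mathcal T).
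$$

*Proof.* We use the second moment method. Let $z,z'$ be independent and uniform on $\mathcal T$. Call the pair *typical* if every cell $\{i:z_i^\star=a,\ z_i=p,\ z'_i=p'\}$ has size within $\sqrt N\log N$ of $N\alpha_a/K^2$. For unconditioned starts, atypical pairs have negligible probability. Conditioning on $\mathcal T$ costs only a polynomial factor, so they remain negligible.

Fix a typical pair, and put $\bar\sigma^2=\sum_{a,b}\alpha_a\alpha_b\sigma_{ab}^2$. The free entries of $\zeta(z)$ are independent. Their variances tend to $K^2\bar\sigma^2$, or to $2K^2\bar\sigma^2$ on the diagonal in the undirected case.

Counting the common weights shows that $\operatorname{Cov}(\zeta_{pq}(z),\zeta_{p'q'}(z'))$ tends to $\bar\sigma^2$ in the directed case and to $2\bar\sigma^2$ in the undirected case. This limit does not depend on the indices, so centring removes it. The covariance of $(\zeta^\circ(z),\zeta^\circ(z'))$ therefore tends to $\Sigma\oplus\Sigma$, uniformly over typical pairs, with $\Sigma$ nondegenerate on $\mathcal M_0$. Let $\varphi$ be the centred Gaussian measure with covariance $\Sigma$.

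We now use the following theorem [11]. A sum of $n$ i.i.d. centred bounded variables can be coupled with a centred Gaussian of the same variance so that, for all $t>0$, they differ by more than $C\log n+t$ with probability at most $Ce^{-ct}$. The constants depend only on the law of the summands.

Group the independent weights by the cells of their endpoints, keeping loops apart. The vector $(\zeta^\circ(z),\zeta^\circ(z'))$ is then a linear function, with coefficients $O(1/N)$, of boundedly many independent sums of this kind. Outside a negligible event, it is thus within $\delta=C\log^2N/N$ of a centred Gaussian vector with the same covariance.

Put $A_z=A-b(z)$. This convex set contains a ball of radius $\varrho=c/\sqrt N$. Dilating $A_z$ about the centre of that ball by $1+\delta/\varrho$ gives a set that contains the $\delta$-neighbourhood of $A_z$. Dilating it by $1-\delta/\varrho$ gives a set whose $\delta$-neighbourhood lies in $A_z$. Since $\delta/\varrho\to0$, both sets have volume $(1+o(1))\operatorname{vol}(A)$.

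The Gaussian densities converge uniformly on bounded sets to a positive limit, and $\operatorname{vol}(A)\ge N^{-C}$ absorbs the negligible errors. Hence, uniformly over typical pairs,
$$
\mathbb P\big(\zeta^\circ(z)\in A_z,\ \zeta^\circ(z')\in A_{z'}\mid z,z'\big)=(1+o(1))\,\varphi(A_z)\varphi(A_{z'}).
$$
The same argument for one start gives $\mathbb P(\zeta^\circ(z)\in A_z\mid z)=(1+o(1))\varphi(A_z)$, uniformly on $\mathcal T$.

Let $Q$ be the fraction of $z\in\mathcal T$ for which $\zeta^\circ(z)\in A_z$. We have shown that $\mathbb EQ\ge c\operatorname{vol}(A)$ and $\mathbb EQ^2\le(1+o(1))(\mathbb EQ)^2$. By Chebyshev's inequality, w.h.p. $Q\ge\mathbb EQ/2$. ∎

**Proof of Theorem 2.3.** W.h.p. $\|X-\mathbb EX\|_{\rm op}\le C\sqrt N$ [15, Section 4.4]. On this event, $\sum_i|\xi_i|^2\le CN$ for every $z$ whose classes all have size at least $N/(2K)$. Fix $R\ge1$ so large that at most $\eta_0N$ nodes then have $|\xi_i|>R$, and call the other nodes *ordinary*. By Lemma A.1, it suffices that every ordinary node of class $a$ chooses label $\chi(a)$ in the first step, for some permutation $\chi$.

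Take $v$ from Lemma C.1. We will choose a small constant $\eta$ and a large constant $L$. For large $N$, the constants in $O(1)$, $O(\eta)$ and $O(R)$ below do not depend on them. Suppose that $z\in\mathcal S'$ and that $\mathcal E$ holds.

We have $t_p=N^{-1/2}(L\langle\tau,v_p\rangle+O(1))$. For large $L$, the values on $G_+$ exceed those on $G_-$ by at least $N^{-1/2}$, which is much larger than $\varepsilon^2$. By Lemma B.1, every node chooses a label in the group of its true class.

Let $\bar t_p$ be the average of $t$ over the group of $p$, and set
$$
Y_{pq}=M_{pq}+N(t_p-\bar t_p)+N(t_q-\bar t_q).
$$
Then $Y^\circ=\zeta^\circ+b(z)$, where $b(z)$ is deterministic, symmetric and bounded on $\mathcal S'$. By (1), for $p,p'$ in the same group,
$$
D_{pp'}:=N(\hat\Pi_p-\hat\Pi_{p'})=(Y^\circ)^{(p)}-(Y^\circ)^{(p')}.\tag{7}
$$

*The $\ell^\infty$ rule.* Take $x\in\mathbf 1^\perp$ with distinct coordinates. Put $f_a=x_{q(a)}$, with $f_a$ arbitrary if $a$ is alone in its group, and take $h,\chi$ from Lemma C.2. Let $A$ be the ball of radius $\eta$ in $\mathcal M_0$ around $(x_px_q+h_p+h_q)_{p,q}$, and suppose that $Y^\circ\in A$.

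Consider an ordinary node $i$ of class $a$. If $a$ is alone in its group, there is nothing to prove. Otherwise, (2) gives
$$
|\hat\pi_{ik}-\hat\Pi_{pk}|=|\tau_a|-s_at_p+N^{-1/2}\big(Ls_a\langle B_a,v_q\rangle+O(R)\big).
$$
For large $L$ and every $p$, the maximum over $k$ is attained at $q(a)$ or at $K+q(a)$. For $p,p'$ in the group of $a$, both of these coordinates of $D_{pp'}$ equal $(h_p+x_pf_a)-(h_{p'}+x_{p'}f_a)+O(\eta)$. Hence
$$
N\big(F_i(\hat\Pi_{p'})-F_i(\hat\Pi_p)\big)=s_a\big[(h_p+x_pf_a)-(h_{p'}+x_{p'}f_a)\big]+O(\eta).
$$
For small $\eta$, the node chooses $\chi(a)$. Since $\operatorname{vol}(A)$ is constant, Lemmas C.3 and C.4 give, w.h.p.,
$$\rho_N\ge cN^{-(K-2)/2}-\mathbb P(\mathcal E^c\mid X)\ge cN^{-(K-2)/2}-N^{-K}.$$

*The $\ell^r$ and likelihood rules.* For $\ell^r$, replace $F_i$ by its $r$-th power, which does not change the minimizers, and put $\kappa=0$. For the likelihood rule, put $r=2$ and $\kappa=(2\theta-1)/(\theta(1-\theta))$. Define $w_a\in\mathbb R^K$ by
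$$
w_{aq}=\frac{r-1}{\tau_a}\langle B_a,v_q\rangle+\kappa\langle\tau,v_q\rangle .
$$
By Lemma C.1(ii), $w_a-w_b$ is not a constant vector when $a\ne b$ are in the same group. We can therefore choose $x\in\mathbf 1^\perp$ with distinct coordinates such that the numbers $f_a=2\langle w_a,x\rangle$ are distinct within each group. Take $h,\chi$ from Lemma C.2.

Let $i$ be an ordinary node of class $a$. Let $p,p'$ be in the group of $a$, and let $y$ lie on the segment $[\hat\Pi_p,\hat\Pi_{p'}]$. By (1), (2) and the definition of $\mathcal S'$,
$$
\hat\pi_{ik}-y_k=\tau_a-t_p+N^{-1/2}\big(L\langle B_a,v_q\rangle+O(R)\big),
$$
$$
y_k=\theta+t_p+N^{-1/2}\big(L\langle\tau,v_q\rangle+O(1)\big),\qquad KN_q/N=1+N^{-1/2}O(1).
$$
Expand $-\partial_kF_i(y)$ to first order. It equals $rs_a|\hat\pi_{ik}-y_k|^{r-1}$ for $\ell^r$, and it is given by (5) for the likelihood rule. In both cases,
$$
-\partial_kF_i(y)=\lambda_a'\Big[1+e+N^{-1/2}\big(Lw_{aq}+O(R)\big)\Big].\tag{8}
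$$
Here $\lambda_a'$ has sign $s_a$, and $e=(\kappa-(r-1)/\tau_a)\,t_p=o(1)$ depends on neither $k$ nor $y$.

Let $A$ be the set of $Z\in\mathcal M_0$ such that $|Z-xx^\top|\le\eta$ and, for all $p,p'$ in the same group,
$$
\Big|\sqrt N\,\langle\mathbf 1,Z^{(p)}-Z^{(p')}\rangle-L(h_p-h_{p'})\Big|\le1 .
$$
The left side vanishes at $Z=xx^\top+\frac{L}{2K\sqrt N}(h_p+h_q)_{p,q}$, and the linear forms involved span a space of dimension $K-2$. So $A$ is convex and contains a box with $K-2$ sides of order $N^{-1/2}$ and all other sides of constant order. In particular, $\operatorname{vol}(A)\ge cN^{-(K-2)/2}$.

If $Y^\circ\in A$, then (7) gives
$$
D_{pp'}=(x_p-x_{p'})(x,x)+O(\eta),\qquad\sqrt N\langle\mathbf 1,D_{pp'}\rangle=L(h_p-h_{p'})+O(1).
$$
Integrating (8) along the segment, we obtain
$$
\frac{N^{3/2}}{L\lambda_a'}\big(F_i(\hat\Pi_{p'})-F_i(\hat\Pi_p)\big)=(h_p+x_pf_a)-(h_{p'}+x_{p'}f_a)+O(\eta)+O(R/L).
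$$
For small $\eta$ and large $L$, the node chooses $\chi(a)$. Lemmas C.3 and C.4 now give, w.h.p.,
$$
\rho_N\ge c\,N^{-(K-2)/2}\cdot N^{-(K-2)/2}-N^{-K}.
$$
This completes the proof. ∎

## Appendix D. Proof of Proposition 2.4

(a) By Assumption 2, the unit vectors $JB_q/|JB_q|$ are distinct. Let $v_q$ be these vectors minus their average. Then $p\mapsto\langle B_a,v_p\rangle$ is uniquely maximized at $p=a$.

Suppose that $z\in\mathcal S$ and that $M^\circ$ is within $\eta$ of $I-\mathbf 1\mathbf 1^\top/K$. By Lemmas C.3 and C.4, whose statements about $\mathcal S$ do not use Assumption 1, w.h.p. a constant fraction of the starts has these properties.

Define ordinary nodes as in Appendix C. For an ordinary node $i$ of class $a$, put $\omega_k=\langle B_a,u_q\rangle+\xi_{ik}=L\langle B_a,v_q\rangle+O(R)$. The map $J$ removes the term $\tau_a-t_p$ from (2), so
$$
|J(\hat\pi_i-\hat\Pi_p)|^2=N^{-1}|J\omega|^2-2N^{-3/2}\langle\omega,JM^{(p)}\rangle+O(N^{-2}).
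$$
Since $\sum_qv_q=0$, we have
$$\langle\omega,JM^{(p)}\rangle=L\big(2\langle B_a,v_p\rangle+O(\eta)\big)+O(R).$$
For small $\eta$ and large $L$, the node chooses label $a$. Lemma A.1 concludes the proof.

(b) Put $\boldsymbol\tau_a=(\tau_a^{\rm out},\tau_a^{\rm in})$ and $\mathbf t_p=(t_p^{\rm out},t_p^{\rm in})=\sum_ac_{pa}\boldsymbol\tau_a$. The computation that gave (1) now shows that, on $\mathcal E$,
$$\hat P_{pq}=\theta+t_p^{\rm out}+t_q^{\rm in}+O(\varepsilon^2),\qquad \hat\pi_i=\theta\mathbf 1+(\tau_a^{\rm out}\mathbf 1,\tau_a^{\rm in}\mathbf 1)+O(\varepsilon).$$
Hence
$$
|\hat\pi_i-\hat\Pi_p|^2=C_i-2K\langle\boldsymbol\tau_a,\mathbf t_p\rangle+O(\varepsilon^2),
$$
where $C_i$ does not depend on $p$.

The $\boldsymbol\tau_a$ lie on at least three rays, so they span $\mathbb R^2$. Apply the central limit theorem to the centred sums $N_p\mathbf t_p=\sum_{i:z_i=p}\boldsymbol\tau_{z_i^\star}$. It shows that $(\sqrt N\,\mathbf t_p)_p$ converges to a Gaussian vector whose support consists of all $K$-tuples in $\mathbb R^2$ with sum zero.

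With probability bounded below, this tuple therefore lies in a small fixed neighbourhood of the tuple $(\boldsymbol\tau_p/|\boldsymbol\tau_p|)_p$ minus its average. This event depends only on $z$. On its intersection with $\mathcal E$, every node of class $a$ chooses label $a$. Since w.h.p. $\mathbb P(\mathcal E^c\mid X)\le N^{-K}$, we conclude that w.h.p. $\rho_N\ge c$. ∎
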